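# On the Least Rank of Deep Edge-of-Chaos Networks with Smooth Activations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the rank $r$ that a feedforward network of depth $L$ needs in order to reproduce the infinite-width edge-of-chaos lengths and distances, to a fixed relative error in every layer. The activation is smooth, such as tanh, and the length map has an attracting fixed point $q^*>0$. Data-free initialisations whose Haar column frames are independent of the other parameters, with rank at most a third of the width, need $r=\Omega(L)$. Conditioning each Gaussian layer on $r^2$ linear equations, which involve no data, lowers the requirement to $r=O(\log L\cdot\log(nL))$ for any $n$ unit inputs and any width $N\ge r^2$. In the limit of large rank and small rank-to-width ratio, it also lowers the variance of the Jacobian spectrum from $L$ to $8\log L+O(1)$. With arbitrary weights and width, the least rank for the worst finite set of unit inputs in dimension $d\ge2$ is $\Theta(d\log L)$.

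## 1 Introduction

An $N\times N$ weight matrix of rank $r=\gamma N$ can be stored in $2rN$ numbers. It is therefore worth knowing how small $r$ may be before a randomly initialised network stops transmitting the geometry of its inputs. At full rank this geometry is described by the edge-of-chaos theory of Poole et al. (2016) and Schoenholz et al. (2017). Nait Saada & Tanner (2023) carried the theory over to networks

$$h^l=Q^{(l)}\big(A^{(l)}\phi(h^{l-1})+b^{(l)}\big),\qquad 0\le l\le L,\tag{1}$$

where $\phi(h^{-1})$ is read as the input. The *frame* $Q^{(l)}\in\mathbb R^{N\times r}$ has orthonormal columns and is Haar distributed. The entries of $A^{(l)}$ and $b^{(l)}$ are Gaussian with variances $\sigma_\alpha^2/N$ and $\sigma_b^2$. (We take the entries of $b^{(l)}$ independent, as their derivation requires.)

They found that, as $N\to\infty$ with $\gamma$ and $L$ fixed, the length and correlation maps depend on the parameters only through $\gamma\sigma_\alpha^2$ and $\gamma\sigma_b^2$. The variance of the Jacobian spectrum, in contrast, grows like $L/\gamma$. Nait Saada et al. (2023) proved a corresponding Gaussian process limit, also at fixed depth.

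We measure preactivations in units of $\sqrt{q^*}$, where $q^*>0$ is the fixed point of the length map. Put

$$\psi(t)=\sqrt{\gamma\sigma_\alpha^2/q^*}\;\phi(\sqrt{q^*}\,t),\qquad \beta^2=\gamma\sigma_b^2/q^*,$$

and from now on write (1) with $\psi$ in place of $\phi$. For standard Gaussians $g,g_c$ with correlation $c$, the two maps are

$$V(q)=\mathbb E\,\psi(\sqrt q\,g)^2+\beta^2,\qquad f(c)=\mathbb E\,\psi(g)\psi(g_c)+\beta^2.\tag{2}$$

**Standing assumption.** The function $\psi$ is $C^3$, has bounded first three derivatives, and is neither affine nor even. Moreover $V(1)=1$, $\mathbb E\psi'(g)^2=1$ and $|V'(1)|<1$.

The second equality is the edge-of-chaos condition. For tanh and erf the assumption holds at every point of the edge of chaos with $q^*>0$, because $V'(1)=\mathbb E[g\psi\psi']=1+\mathbb E[\psi\psi'']$ lies in $(0,1)$. The letter $C$ denotes constants that depend only on $(\psi,\beta)$.

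For inputs $x,y$ on the unit sphere $S^{d-1}$, the predicted squared distance at layer $l$ is given by $s_0=|x-y|^2$ and $s_{l+1}=F(s_l)$, where $F(s)=2-2f(1-s/2)$. It decays at the rate $1/l$ found by Hayou et al. (2019). Precisely, by Lemma A.1,

$$l/C\le 1/s_l-1/s_0\le Cl.\tag{3}$$

Since all distances become small, errors must be measured relatively. We call a network *$\varepsilon$-faithful* on $X\subset S^{d-1}$ if, for all $x,y\in X$ and $0\le l\le L$,

$$\Big|\tfrac1N|h^l(x)|^2-1\Big|\le\varepsilon,\qquad \Big|\tfrac1N|h^l(x)-h^l(y)|^2-s_l(x,y)\Big|\le\varepsilon\,s_l(x,y).\tag{4}$$

With independent layers, finite-size errors add up, and the ratio of depth to width governs the accuracy of the theory (Hanin & Nica, 2020; Roberts et al., 2022). Caesar (2026) and Kogler et al. (2026) describe the accumulated error as a random walk and retune the weight scale to cancel its drift. Its variance remains linear in depth.

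Known ways to suppress this variance change the maps (2) or their fixed point. They make the network linear (Burkholz & Dubatovka, 2019), or they use full-rank orthogonal weights with $q^*$ at or near zero (Pennington et al., 2018; Day et al., 2023). We know of no earlier guarantee like (4), at fixed $q^*>0$, with rank or width sublinear in depth.

### 1.1 Main contributions

Section 2 introduces the *anchored* initialisation. It keeps the architecture (1), the Haar frames and the maps (2), and it uses no data. With high probability it is faithful on any $n$ given inputs once $r$ and $N/r$ exceed a constant times $\varepsilon^{-2}\log L\cdot\log(nL)$. Both rank and width can thus be polylogarithmic in depth.

Section 3 treats the Jacobian. For large $r$ and $N/r$, its spectral variance is $8\log L+O(1)$ in place of $L$. The constant $8$ is the same for every admissible activation.

Section 4 gives the lower bounds. Data-free initialisations with independent frames and $\gamma\le1/3$ need rank linear in $L$, whatever the law of the other parameters. On suitable inputs every network needs rank of order $d\log L$, and this order is sharp. On those inputs, anchoring is within a factor $O(\log L)$ of the optimum. All proofs are in the Supplementary Material.

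## 2 Network dynamics and data propagation under anchoring

### 2.1 The anchored initialisation

Let $\Gamma_l\in\mathbb R^{N\times r}$ have $\mathcal N(0,1)$ entries. Let $P\in\mathbb R^{r\times d}$ and $G_l\in\mathbb R^{r\times(N+1)}$ have $\mathcal N(0,1/r)$ entries, with all entries independent. Consider

$$z^0=Px,\qquad h^l=\Gamma_lz^l,\qquad z^{l+1}=M_l\Psi_l(z^l),\qquad \Psi_l(z)=\big(N^{-1/2}\psi(\Gamma_lz),\ \beta\big).\tag{5}$$

Polar decomposition of $\Gamma_l$ puts (5) in the form (1) with Haar frames. The choice $M_l=G_l$ is the Gaussian ensemble of Nait Saada & Tanner (2023), up to the factors $(\Gamma_l^T\Gamma_l/N)^{1/2}$, which are close to the identity for small $\gamma$.

Take the basis vector $e_1\in\mathbb R^r$ as an *anchor*, and define

$$B_l=\big[\Psi_l(e_1),\ \partial_2\Psi_l(e_1),\ \dots,\ \partial_r\Psi_l(e_1)\big],\qquad M_l=B_l^++G_l(I-B_lB_l^+),\tag{6}$$

where $B_l^+$ is the pseudo-inverse. When $B_l$ has full column rank, $M_l$ has the law of $G_l$ conditioned on the $r^2$ linear equations $G_lB_l=I_r$, given $\Gamma_l$. Computing it takes $O(Nr^2)$ operations.

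The equations $V(1)=1$ and $\mathbb E\psi'(g)^2=1$ say exactly that $\mathbb E\,B_l^TB_l=I_r$. This is why the conditioning is compatible with the maps (2).

Correcting layers along a forward pass is an idea of Mishkin & Matas (2016), who fit one scale per layer to data. Here a whole tangent map is fixed, at a point unrelated to the data.

### 2.2 Propagation of lengths and correlations

**Theorem 2.1.** *Under the standing assumption there is a constant $C_0=C_0(\psi,\beta)$ with the following property. Let $L\ge3$ and $\varepsilon,\delta\in(0,1)$, and let $X$ be any set of $n$ unit vectors in any dimension. If*

$$\min(r,\,N/r)\ \ge\ C_0\,\varepsilon^{-2}\log L\cdot\log(nL/\delta),$$

*then the anchored network is $\varepsilon$-faithful on $X$ with probability at least $1-\delta$.*

The inputs need not be separated from one another, and they start nearly orthogonal to the anchor.

The idea of the proof is as follows. Write $\rho_l(z)=\Psi_l(z)-B_lz$. Since $M_lB_l=I_r$,

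$$z^{l+1}=z^l+M_l\rho_l(z^l).\tag{7}$$

The residual $\rho_l$ vanishes at the anchor, as do its derivatives along the sphere. By (3), the edge-of-chaos dynamics bring every input to within $O(l^{-1/2})$ of the anchor. Layer $l$ then changes distances by a relative noise of variance $O(1/(lr))$, in place of $1/r$, and these variances sum to $O(r^{-1}\log L)$.

Decaying residual branches are known to stabilise ResNets (Hayou et al., 2021). In (7) there is no skip connection and no schedule: the layer maps are i.i.d., and the decay comes from the convergence of correlations itself.

## 3 Dynamical isometry

### 3.1 Variance of the spectrum of the Jacobian

Let $J=\partial z^L/\partial z^0$ be the $r\times r$ Jacobian at a fixed unit input. Let $s_l^*$ be the sequence $s_l$ started from $s_0^*=2$.

**Theorem 3.1.** *Fix $L$, and let $r\to\infty$ and $N/r\to\infty$. For the anchored network, the mean of the spectrum of $JJ^T$ converges in probability to $1$, and its variance converges in probability to*

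$$\sum_{l=0}^{L-1}\big(1-F'(s_l^*)^4\big)=8\log L+O(1).$$

*For $M_l=G_l$ the limits are $1$ and $L$.*

The second value agrees with Nait Saada & Tanner (2023). For both their Gaussian and their orthogonal weights, the variance of the $N\times N$ spectrum satisfies $\gamma\sigma^2_{JJ^T}\to L$ as $\gamma\to0$.

### 3.2 Extreme singular values

**Corollary 3.2.** *Let $x$ be a unit input and $E\subset x^\perp$ a subspace of dimension $m$. With $L,\varepsilon,\delta$ as in Theorem 2.1, suppose that*

$$\min(r,N/r)\ge C\varepsilon^{-2}\log L\cdot\big(m+\log(L/\delta)\big).$$

*Then, with probability at least $1-\delta$, the anchored network satisfies $\big|N^{-1}|\partial_vh^l(x)|^2-1\big|\le\varepsilon$ for all unit $v\in E$ and all $l\le L$.*

## 4 Lower bounds on the rank

### 4.1 Independent frames

Anchoring makes $A^{(l+1)}$ depend on $Q^{(l)}$. Some dependence between the frames and the other parameters is necessary. For orthonormal $x,v_1,v_2$, let

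$$X_t=\{x,\ x\cos t+v_1\sin t,\ x\cos t+v_2\sin t\}.$$

**Theorem 4.1.** *In (1), let the frames be independent and Haar distributed. Let $(A^{(l)},b^{(l)})_{l\le L}$ have any joint law and be independent of the frames. If $3\le r\le N-4$ and $\varepsilon\le1/6$, then*

$$\limsup_{t\to0}\ \mathbb P\big(\text{the network is $\varepsilon$-faithful on }X_t\big)\le 6\varepsilon\Big[L\Big(\frac1r-\frac1{N-2}\Big)\Big]^{-1/2}.$$

*In particular, if $3\le r\le N/3$ and one such law succeeds with probability at least $1/2$ on every triple, then $r\ge L/(288\,\varepsilon^2)$.*

This covers both ensembles of Nait Saada & Tanner (2023), with every choice of variances.

### 4.2 Arbitrary weights

**Theorem 4.2.** *Let $d\ge2$ and $L\ge3$.*

*(a) There is a set $X\subset S^{d-1}$ of at most $(3\sqrt L)^d$ points such that every network that is $\frac12$-faithful on $X$ has a last weight matrix of rank at least $C^{-1}d\log L$.*

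*(b) Let $X\subset S^{d-1}$ be finite, $\varepsilon\in(0,1)$ and $r\ge C\varepsilon^{-2}d\log L$. For all sufficiently large $N$, some network (1), with weights depending on $X$, is $\varepsilon$-faithful on $X$.*

On the set in (a), Theorem 2.1 needs rank $O(d\log^2L)$ and width $O(d^2\log^4L)$. Table 1 collects the results for fixed small $\varepsilon$ and $\delta$.

**Table 1.** Rank needed for faithfulness to depth $L$.

| Weights | Inputs | Rank |
|---|---|---|
| Data-free, independent frames, $\gamma\le1/3$ | worst triple, $d\ge3$ | $\Omega(L)$ |
| Anchored, $N\ge r^2$ | any $n$ unit vectors | $O(\log L\cdot\log(nL))$ |
| Arbitrary, any width | worst finite subset of $S^{d-1}$ | $\Theta(d\log L)$ |

## 5 Summary and further work

For smooth activations and small $\gamma$, the linear growth of the required rank with depth comes from sampling the frames independently of the other parameters. One linear correction per layer replaces it with polylogarithmic growth and keeps the same length and correlation maps. Logarithmic growth cannot be avoided.

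Several questions remain. We do not know whether the optimal rank $d\log L$ is compatible with polylogarithmic width. The proofs do not cover ReLU, or ratios $\gamma$ close to one. Finally, all results concern initialisation, and the effect of anchoring on training has not been tested.

## A Supplementary Material

### A.1 Preliminary lemmas

Write $\|\cdot\|$ for the operator norm and $\|\cdot\|_p$ for the $L^p$ norm. We use three standard facts.

- **(F1)** (Vershynin, 2012, Remark 5.40.) Let $b_i\in\mathbb R^m$ be i.i.d. with sub-Gaussian norm at most $C$. With probability at least $1-2e^{-t}$,
$$\Big\|\tfrac1N\textstyle\sum_{i\le N} b_ib_i^T-\mathbb Eb_1b_1^T\Big\|\le C\big(\sqrt{(m+t)/N}+(m+t)/N\big).$$
- **(F2)** (Kuchibhotla & Chakrabortty, 2022, Theorem 3.1.) Let $\alpha\in\{1,2\}$, and let $Y_i$ be i.i.d. with $\|Y_1\|_p\le p^\alpha$ for all $p\ge1$. Then
$$\Big\|\tfrac1N\textstyle\sum_{i\le N}Y_i-\mathbb EY_1\Big\|_p\le C\big(\sqrt{p/N}+p^\alpha/N\big).$$
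- **(F3)** (Gaussian integration by parts.) For Lipschitz $C^1$ functions, $\partial_c\,\mathbb E\,u(g)v(g_c)=\mathbb E\,u'(g)v'(g_c)$.

**Lemma A.1.** *Let $\kappa=\mathbb E\psi''(g)^2>0$. On $(0,4]$,*

$$F(s)=s-\tfrac\kappa4s^2+O(s^3),\qquad F'(s)=1-\tfrac\kappa2s+O(s^2),\qquad C^{-1}\le\frac1{F(s)}-\frac1s\le C.$$

*Consequently (3) holds, and $s^2F'(s)/F(s)^2=1+O(s^2)$.*

*Proof.* By (F3), $f\in C^3[-1,1]$ with $f(1)=f'(1)=1$ and $f''(1)=\kappa$. This gives the expansions.

The Hermite expansion of $\psi$ gives $f(c)=\sum_j a_jc^j$ with $a_j\ge0$ and $\sum a_j=\sum ja_j=1$. Since $\psi$ is not even, $a_j>0$ for some odd $j$, and so $F(s)>0$. Since $\psi$ is not affine, $a_j>0$ for some $j\ge2$. For such $j$ we have $1-c^j<j(1-c)$ on $[-1,1)$, and so $F(s)<s$. Hence $1/F(s)-1/s$ is positive and continuous on $(0,4]$, with limit $\kappa/4$ at $0$. ∎

Extend $F$ linearly beyond $4$, so that $F'$ is bounded and Lipschitz. For $z,z'\in\mathbb R^r$ write

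$$\Delta=z-z',\qquad D=|\Delta|^2,\qquad \nu=|z|^2-1,\qquad \nu'=|z'|^2-1,\qquad \Lambda=|\nu-\nu'|.$$

We drop the layer index when only one layer is involved.

**Lemma A.2.** *The quantity $\mathcal D=\mathbb E|\Psi(z)-\Psi(z')|^2$ satisfies $|\mathcal D-F(D)|\le C\big(\Lambda^2+(|\nu|+|\nu'|)D\big)$.*

*Proof.* Both $\mathcal D$ and $|F(D)|$ are at most $CD$, so we may assume $|\nu|+|\nu'|\le\frac12$. Put $t=|z|$, $t'=|z'|$ and $s=|z/t-z'/t'|^2$. Then $D=(t-t')^2+tt's$. Therefore $s\le2D$ and $|D-s|\le\Lambda^2+C(|\nu|+|\nu'|)D$.

Regard $\mathcal D$ as a function of $s$ with $t,t'$ fixed. At $s=0$ it is at most $C\Lambda^2$. By (F3), its derivative is $tt'\,\mathbb E\psi'(tg)\psi'(t'g_{1-s/2})$, which differs from $F'(s)$ by at most $C(|\nu|+|\nu'|)$. Integrate in $s$ and use that $F$ is Lipschitz. ∎

**Lemma A.3.** *Let $p$ be even and let $(\mathcal F_l)$ be a filtration, with conditional expectations $\mathbb E_l$. Suppose $Y_l$ is $\mathcal F_{l+1}$-measurable and $\mathbb E_l|Y_l|^j\le(a_l\sqrt j)^j$ for $2\le j\le p$, with $a_l$ deterministic. Then*

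$$\Big\|\sum_l(Y_l-\mathbb E_lY_l)\Big\|_p^2\le24\,p\sum_la_l^2.$$

*Proof.* Let $S$ be the sum of the terms before $l$, and let $Y_l'$ be a conditionally independent copy of $Y_l$. By Jensen's inequality and the bound $\binom p{2j}\le\binom{p/2}j(3p/j)^j$,

$$\mathbb E_l(S+Y_l-\mathbb E_lY_l)^p\le\mathbb E_l(S+Y_l-Y_l')^p\le\sum_j\binom p{2j}S^{p-2j}(8ja_l^2)^j\le(S^2+24pa_l^2)^{p/2}.$$

Apply the triangle inequality in $L^{p/2}$ and induct. ∎

### A.2 Length and distance recursion formulae

Put $k=\min(r,N/r)$, so that $N\ge k^2$, and assume that $k$ exceeds a large constant. Let $\mathbf g=(g_1,\dots,g_r)$ denote a row of $\Gamma$. The corresponding row of $B$ is

$$N^{-1/2}\big(\psi(g_1),\ \psi'(g_1)g_2,\ \dots,\ \psi'(g_1)g_r\big),$$

and the last row of $B$ is $\beta e_1^T$. Hence $\mathbb EB^TB=I$. By (F1), $\Theta=\|B^TB-I\|$ satisfies

$$\|\Theta\|_p\le Ck^{-1/2}\quad(p\le4r),\qquad \mathbb P(\Theta>\tfrac12)\le2e^{-r}.\tag{8}$$

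Define $\widetilde M=M\,\mathbf 1_{\Theta\le1/2}$ and $\Phi(z)=z+\widetilde M\rho(z)$. By (7), $\Phi$ is the anchored layer whenever $\Theta\le\frac12$. In all cases $\Phi(e_1)=e_1$.

**Lemma A.4.** *Let $|z-e_1|,|z'-e_1|\le R\le2$, and put $\omega=R\sqrt D+\Lambda$. Then*

$$|\Phi(z)|^2-|\Phi(z')|^2=V(|z|^2)-V(|z'|^2)+\zeta,\qquad |\Phi(z)-\Phi(z')|^2=F(D)+\xi+\mu,$$

*where $\mathbb E\xi=0$ and $\mu$ is deterministic. For $2\le p\le k$,*

$$\|\zeta\|_p\le C\omega\sqrt{p/k},\qquad \|\xi\|_p\le C\omega\sqrt{Dp/k},\qquad |\mu|\le C\big(k^{-1/2}R^2D+\Lambda^2+(|\nu|+|\nu'|)D\big).$$

*Proof.* **Step 1: inner products.** Consider vectors $v\in\mathbb R^{N+1}$ whose first $N$ entries are $N^{-1/2}\varphi(\mathbf g)$, for a fixed function $\varphi$ applied to the rows of $\Gamma$, and whose last entry is a constant $\varphi_0$. Say that $v$ has *size* $t$ if $|\varphi_0|\le t$ and $\|\varphi(\mathbf g)\|_j\le tj$ for all $j\ge1$. For fixed $w\in\mathbb R^r$, the vector $Bw$ has size $C|w|$.

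Let $v,v'$ have sizes $t,t'$. By (F2) with $\alpha=2$, and since $p^2\le k^2\le N$,

$$\|\langle v,v'\rangle-\mathbb E\langle v,v'\rangle\|_p\le Ctt'\sqrt{p/k},\qquad \big\||v|\big\|_{4p}\le Ct.\tag{9}$$

Next, $\mathbb E[\widetilde M\mid\Gamma]=B^T+H$ with $H=\mathbf 1_{\Theta\le1/2}B^+-B^T$, and

$$\mathbb E[\widetilde M^T\widetilde M\mid\Gamma]=\mathbf 1_{\Theta\le1/2}\big((B^+)^TB^++I-BB^+\big).$$

Whether or not $\Theta\le\frac12$, we have $\|H\|\le2\Theta\sqrt{1+\Theta}$, and the last matrix is within $2\Theta$ of $I$.

Given $\Gamma$, the variable $\langle w,\widetilde Mv\rangle$ is Gaussian with standard deviation at most $|w||v|/\sqrt r$. The fluctuation of $\langle\widetilde Mv,\widetilde Mv'\rangle$ consists of two such Gaussian terms and a centred average of $r$ i.i.d. products of Gaussians. By (F2) its conditional $L^p$ norm is at most $C|v||v'|\sqrt{p/r}$. Combining these bounds with (8), (9) and Hölder's inequality gives

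$$\begin{aligned}\|\langle w,\widetilde Mv\rangle-\mathbb E\langle Bw,v\rangle\|_p&\le C|w|\,t\sqrt{p/k},\\ \|\langle\widetilde Mv,\widetilde Mv'\rangle-\mathbb E\langle v,v'\rangle\|_p&\le Ctt'\sqrt{p/k}.\end{aligned}\tag{10}$$

**Step 2: the residual.** The vector $\partial_w\rho(y)$ has last entry $-\beta w_1$ and corresponds to the function

$$\varphi(\mathbf g)=\big(\psi'(\mathbf g\cdot y)-\psi'(g_1)\big)\,\mathbf g\cdot w+w_1\big(g_1\psi'(g_1)-\psi(g_1)\big).\tag{11}$$

It therefore has size $C(|y-e_1||w|+|w_1|)$. The identity $\nu-\nu'=2\Delta_1+\langle\Delta,z+z'-2e_1\rangle$ gives $|\Delta_1|\le\omega\le C\sqrt D$.

Integrating along the segment from $z'$ to $z$ shows that $v=\rho(z)-\rho(z')$ has size $C\omega$. Since $\rho(e_1)=0$, the vectors $\rho(z)$ and $\rho(z')$ have size $CR$.

**Step 3: fluctuations.** We have

$$|\Phi(z)-\Phi(z')|^2=D+2\langle\Delta,\widetilde Mv\rangle+|\widetilde Mv|^2,\qquad \mathcal D=D+2\,\mathbb E\langle B\Delta,v\rangle+\mathbb E|v|^2.\tag{12}$$

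By (10) their difference has $L^p$ norm at most $C\omega\sqrt{Dp/k}$. Centring gives the bound on $\xi$. Similarly,

$$|\Phi(z)|^2-|\Phi(z')|^2=\nu-\nu'+2\langle z,\widetilde Mv\rangle+2\langle\Delta,\widetilde M\rho(z')\rangle+\big\langle\widetilde Mv,\widetilde M(\rho(z)+\rho(z'))\big\rangle.$$

Because $V(|z|^2)=\mathbb E|Bz+\rho(z)|^2$, the difference $V(|z|^2)-V(|z'|^2)$ has the same expansion, with each inner product replaced by its counterpart in (10). This gives the bound on $\zeta$.

**Step 4: the mean.** Step 3 bounds the bias only to first order in $R$, which is too large to sum over layers. A symmetry supplies the second order. Put $m(y)=\mathbb E\,H\rho(y)$. By (10) and (12),

$$\mathbb E|\Phi(z)-\Phi(z')|^2-\mathcal D=2\langle\Delta,m(z)-m(z')\rangle+O(k^{-1/2}\omega^2).$$

The derivatives of $\rho$ of orders one to three, in unit directions, have $L^2$ norm at most $C$. By (8) and Cauchy–Schwarz, those of $m$ are at most $Ck^{-1/2}$.

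Let $S=\operatorname{diag}(1,-1,\dots,-1)$. Replacing $\Gamma$ by $\Gamma S$ preserves its law, and turns $B$, $H$, $\rho(y)$ into $BS$, $SH$, $\rho(Sy)$. Hence $m(y)=Sm(Sy)$. Write $y=(a,u)\in\mathbb R\times\mathbb R^{r-1}$ and split $\nabla m(y)$ into the corresponding blocks.

- The upper left entry is at most $Ck^{-1/2}$ in absolute value.
- The off-diagonal blocks are odd in $u$, so their norms are at most $Ck^{-1/2}|u|$.
- The lower right block is even in $u$, and vanishes at $e_1$ by (11). Its norm is thus at most $Ck^{-1/2}(|a-1|+|u|^2)$.

On the segment from $z'$ to $z$ we have $|u|\le R$. We also have $|a-1|\le|\nu|+|\nu'|+R^2$, by applying $2(a-1)=|y|^2-1-|y-e_1|^2$ at the endpoints. Since $|\Delta_1|\le\omega$ and $R\sqrt D\le\omega$, it follows that

$$|\langle\Delta,m(z)-m(z')\rangle|\le Ck^{-1/2}\big(\omega^2+(|\nu|+|\nu'|)D\big).$$

Lemma A.2 and the inequality $\omega^2\le2R^2D+2\Lambda^2$ now give the bound on $\mu$. ∎

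### A.3 Proof of Theorem 2.1

We may assume that $\varepsilon$ is below a small constant and that $n\ge2$. It suffices to prove $2\varepsilon$-faithfulness. Let $p$ be the least even integer above $\log(20n^2L/\delta)$, and put

$$\eta=\sqrt{p/k},\qquad \bar\eta=\eta\sqrt{\log L}.$$

Taking $C_0$ large makes $\bar\eta/\varepsilon$ as small as we wish. Since $p\ge\log L$, we also have $k^{-1/2}\log L\le\bar\eta$.

We use the maps $\Phi_l$ in place of the true layers. By (8), they all agree except with probability $2Le^{-p}$. Every other probabilistic estimate below is an instance of $\mathbb P(|Y|>e\|Y\|_p)\le e^{-p}$. At most $13L$ of these are used for each pair of inputs, so the total failure probability is below $\delta$.

**Set-up.** Fix $x\ne y$ in $X$. Follow three trajectories: $z^l(x)$, $z^l(y)$ and the constant trajectory $e_1$. Each of the three pairs has its own $D_l$, $\Lambda_l$ and $s_l$. For the two pairs that contain the anchor, take $s_l=s_l^*$.

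Put $R_l^2=2s_l^*$. By Lemma A.1, for each pair and all $i\le l$,

$$R_l^2\asymp\frac1{l+1},\qquad s_l\le CR_l^2,\qquad s_l\le s_i\le\big(1+C(l-i)\big)s_l.\tag{13}$$

Apply (F2) to $|Px|^2$, $|Py|^2$, $|P(x-y)|^2$ and $\langle P(x-y),P(x+y)\rangle$. The variables $\langle Px,e_1\rangle$ and $\langle Py,e_1\rangle$ are $\mathcal N(0,1/r)$. This gives, for each pair,

$$|D_0-s_0|\le C\eta s_0,\qquad \Lambda_0\le C\eta\sqrt{s_0}.$$

Let $\tau$ be the first $l$ at which some pair has $|D_l-s_l|>\varepsilon s_l$ or $\Lambda_l>R_l\sqrt{s_l}$. For $l<\tau$, Lemma A.4 applies conditionally on the past, with $R=R_l$ and $\omega\le3R_l\sqrt{s_l}$. It defines $\zeta_l,\xi_l,\mu_l$, which we set to zero for $l\ge\tau$. For each pair, all $l<L$ and all $m\le L$, we obtain

$$|\zeta_l|\le C\eta R_l\sqrt{s_l},\qquad \sum_{l<L}|\zeta_l|\le C\bar\eta,\qquad \Big|\sum_{l<m}\frac{\xi_l}{s_{l+1}^2}\Big|\le\frac{C\bar\eta}{s_m}.\tag{14}$$

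The first bound comes directly from Lemma A.4. For the second, $\sum_l\mathbb E_l|\zeta_l|\le Ck^{-1/2}\log L$, and Lemma A.3 with $a_l=CR_l^2k^{-1/2}$ bounds the centred sum by $C\eta$. For the third, use Lemma A.3 with $a_l=CR_lk^{-1/2}/s_m$ and $\sum_{l<L}R_l^2\le C\log L$.

**Lengths.** The function $V'(q)=\mathbb E(\psi'^2+\psi\psi'')(\sqrt q\,g)$ is continuous on $[0,\infty)$. For $l<\tau$,

$$\Lambda_{l+1}\le\lambda_l\Lambda_l+|\zeta_l|,\qquad \lambda_l=\sup_{|z-e_1|\le R_l}|V'(|z|^2)|.$$

The $\lambda_l$ are bounded and tend to $|V'(1)|<1$. So there is a constant $\lambda\in[\frac12,1)$ such that, for $l\le\tau$,

$$\Lambda_l\le C\lambda^l\Lambda_0+C\sum_{i<l}\lambda^{l-i}|\zeta_i|.$$

Together with (13) and (14) this yields

$$\Lambda_l\le C\eta R_l\sqrt{s_l}\quad(l\le\tau\wedge L),\qquad \sum_{l\le\tau\wedge L}\Lambda_l\le C\bar\eta.\tag{15}$$

For a pair that contains the anchor, $\Lambda_l$ is the length error $|\nu_l|$ of the other point. Hence (15) and Lemma A.4 give, for each pair,

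$$\sum_{l<L}\frac{|\mu_l|}{s_l}\le C\big(k^{-1/2}\log L+\eta^2\log L+\bar\eta\big)\le C\bar\eta.\tag{16}$$

**Distances.** Put $U_l=(D_l-s_l)/s_l^2$. For $l<\tau$,

$$D_{l+1}-s_{l+1}=F'(s_l)(D_l-s_l)+O(\varepsilon^2s_l^2)+\xi_l+\mu_l.$$

Divide by $s_{l+1}^2$ and use the last assertion of Lemma A.1:

$$U_{l+1}=\big(1+O(s_l^2)\big)U_l+O(\varepsilon^2)+\frac{\xi_l+\mu_l}{s_{l+1}^2}.$$

Sum over $l<m$, where $m\le\tau\wedge L$. By (14), (16), the bound on $D_0$ and $m\le C/s_m$,

$$|U_m|\le\frac{C(\bar\eta+\varepsilon^2)}{s_m}+C\sum_{l<m}s_l^2|U_l|.$$

The first term increases with $m$, and $\sum_ls_l^2\le C$. Gronwall's inequality therefore gives

$$|D_m-s_m|\le C(\bar\eta+\varepsilon^2)s_m<\varepsilon s_m.$$

By this and (15), neither stopping condition holds at $\tau\wedge L$. Thus $\tau>L$.

Finally, $\Gamma_l$ is independent of $z^l$. By (F2), $N^{-1/2}\Gamma_l$ changes the squared norms of $z^l(x)$, $z^l(y)$ and their difference by factors $1+O(\eta)$. This proves (4) with $2\varepsilon$. ∎

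### A.4 Spectrum of the Jacobian

*Proof of Theorem 3.1.* For $r\times r$ matrices, write $A\approx A'$ if both have operator norms bounded in probability and $r^{-1/2}\|A-A'\|_F\to0$ in probability. This relation is preserved by sums and products.

By Section A.3, $|z^l|\to1$ and $\langle z^l,e_1\rangle\to1-s_l^*/2$ in probability. Condition on $z=z^l$, and put $Y=\nabla\Psi_l(z)$ and $B=B_l$. Applying (F1) to the rows of $[B,Y]$ shows that $B^TB$, $B^TY$ and $Y^TY$ differ from their means by $o(1)$ in operator norm. The means are bounded. For $w$ orthogonal to $e_1$ and $z$,

$$\mathbb E[B^TY]\,w=\mathbb E[\psi'(g_1)\psi'(\mathbf g\cdot z)]\,w,\qquad \mathbb E[Y^TY]\,w=\mathbb E[\psi'(\mathbf g\cdot z)^2]\,w.$$

Put $a=F'(s_l^*)\in[-1,1]$ and $b=\sqrt{1-a^2}$. It follows that $B^+Y\approx aI$ and $Y^T(I-BB^+)Y\approx b^2I$.

Take a polar decomposition $(I-BB^+)Y=O\Sigma$, where $O$ has orthonormal columns. Then $\Sigma\approx bI$. The $r\times r$ matrix $G_l'=G_lO$ has i.i.d. $\mathcal N(0,1/r)$ entries and is independent of the earlier layers. Hence the Jacobian of layer $l$ satisfies

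$$M_lY\approx X_l:=aI+bG_l',$$

and the $X_l$ are independent.

The spectrum of $X_l^TX_l=a^2I+ab(G_l'+G_l'^T)+b^2G_l'^TG_l'$ has limiting mean $1$ and limiting variance $2a^2b^2+b^4=1-a^4$. Independent Gaussian matrices are asymptotically free, and variances add under free multiplication of laws with mean one, as in Pennington et al. (2018). This proves the limit.

By Lemma A.1, $1/s_l^*=\kappa l/4+O(\log(l+2))$. So for $l\ge1$,

$$1-F'(s_l^*)^4=2\kappa s_l^*+O\big((s_l^*)^2\big)=\frac8l+O\Big(\frac{\log(l+2)}{l^2}\Big),$$

which sums to $8\log L+O(1)$.

For $M_l=G_l$, the law of large numbers gives $|z^l|\to1$. The polar decomposition of $Y$ itself then gives the same conclusion with $a=0$. ∎

*Proof of Corollary 3.2.* Take a $\frac14$-net of the unit sphere of $E$ with at most $9^m$ points. Apply Theorem 2.1, with $\varepsilon/2$, to $x$ and the points $x\cos t+v\sin t$ for $v$ in the net. By Fatou's lemma, with probability at least $1-\delta$ faithfulness holds for infinitely many of the values $t=1/j$. Since $F'(0)=1$, we have $s_l/t^2\to1$. Thus the quadratic form $N^{-1}|\partial_vh^l|^2-|v|^2$ is at most $\varepsilon/2$ in absolute value on the net, and hence at most $\varepsilon$ on the sphere. ∎

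### A.5 Proof of Theorem 4.1

The proof extracts independent factors from the growth of an area, as Newman (1986) did for products of random matrices.

Condition on all $A^{(l)},b^{(l)}$ and write $h^l=Q^{(l)}y^l$. Let $\mathcal A_l$ be the Gram determinant of $\partial_{v_1}y^l$ and $\partial_{v_2}y^l$ at $x$. Put $T_l=A^{(l+1)}\operatorname{diag}\psi'(h^l)$.

Fix a plane $E_0\subset\mathbb R^r$ containing $A^{(0)}v_1$ and $A^{(0)}v_2$. Let $E_{l+1}$ be a plane containing $T_lQ^{(l)}E_l$, chosen as a function of that image. As a function of $(y^l,E_l)$, choose an orthonormal basis $w_1,w_2$ of $E_l$ with $w_2\perp y^l$. Choose likewise a plane $\Pi\perp w_2$ containing $y^l$ and $w_1$. Then

$$\mathcal A_{l+1}=\mathcal A_l\,\big|T_lQ^{(l)}w_1\wedge T_lQ^{(l)}w_2\big|^2.$$

Reveal the restriction of $Q^{(l)}$ to $\Pi$. This determines $h^l$, $T_l$, $y^{l+1}$ and $Q^{(l)}w_1$. It leaves $Q^{(l)}w_2$ uniform on the unit sphere of a space of dimension $N-2$.

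On that space, $T_l$ factors through the orthogonal projection onto some $r$-dimensional subspace. The projection of $Q^{(l)}w_2$ is $\sqrt{Z_l}\,\theta_l$, where $\theta_l$ is a unit vector and

$$Z_l\sim\mathrm{Beta}(a,b),\qquad a=r/2,\quad b=(N-2-r)/2\ge1.$$

The variable $Z_l$ is independent of $\theta_l$ and of everything revealed earlier. The next state $(y^{l+1},E_{l+1})$ does not depend on $Z_l$. Therefore $\mathcal A_L=Y\prod_{l<L}Z_l$, where the $Z_l$ are i.i.d. and independent of $Y\ge0$.

The density of $\log Z_l$ is proportional to $e^{au}(1-e^u)^{b-1}$ on $u<0$, and so is log-concave. Its variance is

$$\sum_{j\ge0}\big[(a+j)^{-2}-(a+b+j)^{-2}\big]\ \ge\ \frac1a-\frac1{a+b}=\frac2r-\frac2{N-2}.$$

Convolution preserves log-concavity, and a log-concave density with variance $\sigma^2$ is bounded by $1/\sigma$ (Lovász & Vempala, 2007, Lemma 5.5). Hence $\log\mathcal A_L$ lies in a given interval of length $8\varepsilon$ with probability at most $8\varepsilon\,[2L(1/r-1/(N-2))]^{-1/2}$.

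Now suppose the network is faithful on $X_t$ along a sequence $t\to0$. The three side lengths force the Gram matrix of the vectors $N^{-1/2}\partial_{v_i}h^L$ to have diagonal entries in $[1-\varepsilon,1+\varepsilon]$ and off-diagonal entry in $[-2\varepsilon,2\varepsilon]$. Thus

$$(1-3\varepsilon)(1+\varepsilon)\le\mathcal A_L/N^2\le(1+\varepsilon)^2.$$

This confines $\log\mathcal A_L$ to a fixed interval of length at most $8\varepsilon$. Fatou's lemma gives the stated bound. The last assertion follows because $1/r-1/(N-2)\ge1/(2r)$ when $3\le r\le N/3$. ∎

### A.6 Proof of Theorem 4.2

**(a)** Let $X$ be a maximal $L^{-1/2}$-separated subset of $S^{d-1}$. Comparing volumes gives $|X|\le(3\sqrt L)^d$. The caps of radius $L^{-1/2}$ about its points cover the sphere, and each has normalised measure at most $L^{-(d-1)/2}$. So $|X|\ge L^{(d-1)/2}$.

By (3), every pair in $X$ has $1/(CL)\le s_L\le C/L$. Faithfulness therefore puts all distances between the points $h^L(x)$ within a constant factor of one another. If the last weight matrix has rank $r$, these points lie in an affine space of dimension $r$. Comparing volumes there gives $|X|\le C^r$, which proves (a).

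**(b)** The argument is a random projection of a manifold, in the spirit of Baraniuk & Wakin (2009), followed by interpolation.

Fix $1\le l\le L$. The iterate $f_l=f^{\circ l}$ has an expansion $\sum_ja_jc^j$ with $a_j\ge0$, and satisfies $f_l(1)=f_l'(1)=1$ and $f_l''(1)=\kappa l$. The Hilbert space valued map $\iota(x)=(\sqrt{a_j}\,x^{\otimes j})_j$ satisfies $|\iota(x)|=1$ and $|\iota(x)-\iota(y)|^2=s_l(x,y)$. By (3), it is $1$-Lipschitz and its image has diameter at most $C/\sqrt l$.

For unit tangent vectors $v$ at $x$ and $v'$ at $x'$, with $c=x\cdot x'$,

$$\langle\partial_v\iota(x),\partial_{v'}\iota(x')\rangle=f_l'(c)\,v\cdot v'+f_l''(c)(v\cdot x')(v'\cdot x).$$

So these derivatives are unit vectors. Since $|f_l''|\le\kappa l$, their squared distance is at most $|v-v'|^2+3\kappa l|x-x'|^2$.

Let $w(\mathcal S)=\mathbb E\sup_{u\in\mathcal S}|\langle\mathbf g,u\rangle|$ denote Gaussian complexity. Dudley's entropy bound and the estimates above give

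$$w\{\iota(x)\}\le C\sqrt d,\qquad w\{\iota(x)-\iota(y)\}\le C\sqrt{d\log L/l},\qquad w\{\partial_v\iota(x)\}\le C\sqrt{d\log L}.$$

By (3), $s_l^{-1/2}\le|x-y|^{-1}+C\sqrt l$. Integrating along a geodesic shows that $(\iota(x)-\iota(y))/|x-y|$ is an average of vectors $\partial_v\iota$, multiplied by a factor at most $\pi/2$. Hence the set $\mathcal S$ of the unit vectors $\iota(x)$ and $(\iota(x)-\iota(y))/\sqrt{s_l}$, for $x\neq y$ in $X$, has $w(\mathcal S)\le C\sqrt{d\log L}$.

A matrix $G$ with $r$ rows and i.i.d. $\mathcal N(0,1/r)$ entries satisfies

$$\mathbb E\sup_{u\in\mathcal S}\big||Gu|-1\big|\le Cw(\mathcal S)/\sqrt r$$

(Vershynin, 2018, Theorem 9.1.1). We thus obtain points $z^l(x)\in\mathbb R^r$ whose squared lengths and distances are correct to relative error $\varepsilon/3$. For $l=0$, take $z^0(x)=(x,t,0,\dots,0)$ with $t>0$ small. After a slight perturbation for $l\ge1$, no two points of one layer are parallel, and all errors are below $\varepsilon/2$.

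The functions $\mathbf g\mapsto\psi(\mathbf g\cdot z^l(x))$, for $x\in X$, are then linearly independent. Indeed, take a nontrivial relation and a term with nonzero coefficient. Finite differences in directions orthogonal to each of the other points, but not to this one, remove all other terms. They would force $\psi$ to be a polynomial, which is impossible for a non-affine Lipschitz function.

By the law of large numbers, for all large $N$ we can choose $\Gamma_l$ so that the vectors $\psi(\Gamma_lz^l(x))$ are linearly independent and $\|\Gamma_l^T\Gamma_l/N-I\|\le\varepsilon/4$. Choose $M_l$ with $M_l\Psi_l(z^l(x))=z^{l+1}(x)$ for all $x\in X$. The resulting network has the form (1) and is $\varepsilon$-faithful on $X$. ∎
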